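# Hiding Among Objectives: The Value of the Sequential Detection Game with a Private Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much reward can a deployed model collect before a monitor can tell that it is not the reference policy? Harris et al. answered this for a stationary agent whose reward the monitor knows, in the limit of vanishing false-alarm rate. We remove all three restrictions. For every finite class of rewards, every horizon and every test level $\alpha\le1/2$, we characterize the value of the game against history-dependent agents by a single-round program that places a KL constraint on every mixture of objectives. If the agent's likelihood ratios are at most $L$, the characterization is tight up to a factor $O(\log^2L)$, with no further dependence on the horizon, the reward class, or the prompt and response spaces. A factor $\Omega(\log L/\log\log L)$ is unavoidable. The main step identifies the families of fine-tuned policies that can be served online while the transcript keeps exactly its reference law. Up to dilution, they are the families that satisfy a strong data processing inequality.

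## 1 Introduction

Fine-tuning is usually asked to raise a reward while staying close to a reference policy. Harris et al. [10] give the second requirement an operational meaning. An agent collects reward until a sequential test detects that it has left the reference policy, and in equilibrium it solves a KL-regularized reinforcement learning (RL) problem. Their monitor knows the reward, their agent plays one policy throughout, and their analysis is asymptotic in the test level.

An auditor rarely knows what a model has been trained to pursue, and a deployed system can remember its earlier responses. Together, these two facts change the answer. Consider $d$ equally likely prompts, uniform reference responses $y\in\{\pm1\}$, and reward $\theta_xy$ for an unknown $\theta\in\{\pm1\}^d$. A stationary policy with constant gain is exposed once prompts start to repeat, after about $\sqrt d$ rounds. An agent with memory can sustain a constant gain for about $d$ rounds without producing any evidence, because every transcript is a lucky one for *some* objective. We determine what this kind of cover is worth for an arbitrary reward class.

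**The value of the game with a private reward (Section 3).** The value is given by a program over one policy per objective. A mixture of objectives may deviate from the reference policy by as many nats as it takes to single out that mixture, plus a term set by the test level. This yields matching bounds for the open-ended game and an empirical-process formula for the undetectable gain. We also show that a nearly logarithmic loss in $L$ is necessary.

**An undetectable strategy (Section 4).** In each round, the agent solves the same program under the monitor's current posterior. The difficulty is that early play might reveal information that destroys later gains. We prove a stability theorem that rules this out at all reward scales at once.

## 2 Preliminaries

**Policies.** The prompt and response spaces are finite. Prompts have law $\mathcal D$, and $P$ is the law of $z=(x,y)$ under the reference policy $\pi_{\rm ref}$. Pairs with $P(z)=0$ are discarded. Write
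$$\mathrm{KL}(\pi)=\mathbb E_{x\sim\mathcal D}\,\mathrm{KL}(\pi(\cdot|x),\pi_{\rm ref}(\cdot|x)).$$
Fix $L\ge2$ and put $\ell=\log(1+L)$. A policy is *admissible* if $\pi\le L\pi_{\rm ref}$. This is no restriction when $L\ge1/\min\pi_{\rm ref}$. For responses of $m$ tokens, each of conditional probability at least $p_0$, the unrestricted case has $\ell=O(m\log(1/p_0))$. The letters $c,C$ denote positive universal constants.

**Sequential tests.** A possibly randomized test with rejection time $\tau$ is *$\alpha$-correct* if it ever rejects with probability at most $\alpha$ on i.i.d. samples from $P$.

**Strong data processing.** An *observation* of a random variable $\theta$ is the output of a channel applied to $\theta$ with fresh randomness. We call $W$ *$\varepsilon$-revealing* if $I(O;W)\le\varepsilon I(O;\theta)$ for every observation $O$ of $\theta$. This is a strong data processing inequality [1, 17].

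## 3 The Sequential Detection Game with a Private Reward

Let $(r_\theta)_{\theta\in\Theta}$ be a finite class of rewards. We measure reward relative to the reference policy, so each $r_\theta$ is *centered*: $\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}r_\theta(x,y)=0$ for all $x$. Let $J_\theta(\pi)$ be the expected one-round reward of $\pi$.

> **Game with a private reward.** The monitor knows the class and chooses an $\alpha$-correct test. The agent knows its type $\theta$. For $t=1,\dots,T$:
> 1. The agent chooses an admissible policy as a function of $\theta$ and $z_1,\dots,z_{t-1}$.
> 2. A prompt $x_t\sim\mathcal D$ arrives, and the policy generates $y_t$.
> 3. The agent earns $r_\theta(z_t)$. The monitor sees $z_t$ and ends the game if its test rejects.

The *value* is the best bound on the agent's reward that the monitor can guarantee:
$$V_T(\alpha)=\min_{\text{tests}}\ \max_{\theta,\ \text{strategies}}\ \mathbb E\sum_{t\le\tau\wedge T}r_\theta(z_t).$$
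The game is thus zero-sum, whereas the monitor in [10] minimizes the detection time.

**Value characterization.** For a family of admissible policies $(\pi_\theta)$ and a distribution $\rho$ on $\Theta$, let $\pi_\rho=\sum_\theta\rho(\theta)\pi_\theta$. Given a prior $\mu$ and $b\ge0$, call the family *$(\mu,b)$-feasible* if
$$T\cdot\mathrm{KL}(\pi_\rho)\le \mathrm{KL}(\rho,\mu)+b\qquad\text{for every }\rho.\tag{1}$$
Define
$$M_T(\mu,b)=\max_{(\mu,b)\text{-feasible}}T\,\mathbb E_{\theta\sim\mu}J_\theta(\pi_\theta),\qquad M_T(b)=\sup_\mu M_T(\mu,b).$$
For each prior, this is a convex program involving neither histories nor tests.

**Theorem 3.1.** For every reward class, $T\ge1$ and $\alpha\in(0,1/2]$, with $b=\log(2L/\alpha)$,
$$\frac{c}{\ell^2}\,M_T(b)\le V_T(\alpha)\le M_T(b).$$

The lower bound rests on strategies that leave no evidence. A strategy is *undetectable for $\mu$* if, when $\theta\sim\mu$ and play is never stopped, the transcript has law exactly $P^T$. Let $U_T(\mu)$ be the largest expected total reward of such a strategy. The *average policy* of type $\theta$ is $\frac1T\sum_t\mathbb P(y_t=y\mid x_t=x,\theta)$.

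**Theorem 3.2.** Let $\mu$ have full support.

1. The average policies of any undetectable strategy form a $(\mu,0)$-feasible family.
2. For any $(\mu,0)$-feasible family $(\pi_\theta)$, some undetectable strategy has average policy exactly $\pi_{\rm ref}+c\ell^{-2}(\pi_\theta-\pi_{\rm ref})$ for every $\theta$.

For bounded $L$, both theorems are sharp up to universal constants. The dependence on $L$ cannot be removed.

**Theorem 3.3.** For each $T\ge2$ there is an instance with $\log L=\Theta(T\log T)$ in which all policies are admissible and, for some $\mu$,
$$M_T(\mu,0)\ge T/7,\qquad U_T(\mu)\le2,\qquad V_T(1/2)\le2.$$
Hence $\ell^2$ cannot be replaced by $o(\ell/\log\ell)$ in Theorem 3.1 or 3.2.

**Open-ended deployment.** In [10] there is no horizon, and the reference policy has negative mean reward. Accordingly, let each round pay $r_\theta-\gamma$ for a margin $\gamma>0$, and let the agent quit between rounds at any bounded stopping time. Denote the value by $V_\infty(\alpha,\gamma)$.

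**Corollary 3.4.** With $\alpha,b$ as in Theorem 3.1, let $n(\gamma)=\min\{T\ge1:M_T(b)\le\gamma T\}$. Then
$$\gamma\,\big(n(C\ell^2\gamma)-1\big)\le V_\infty(\alpha,\gamma)\le\tfrac\gamma2\,n(\gamma/2).$$

**Corollary 3.5.** Suppose all policies are admissible. Let
$$B_T=\inf_{(c_\theta)}\ \mathbb E_{P^T}\max_\theta\sum_{t=1}^T\big(r_\theta(z_t)-c_\theta(x_t)\big),$$
where the baselines satisfy $\mathbb E_{\mathcal D}c_\theta=0$. Then $c\ell^{-2}B_T\le\max_\mu U_T(\mu)\le B_T$. The upper bound holds even for an agent that sees all prompts in advance.

**Discussion.** With a single type, (1) is the budget $T\cdot\mathrm{KL}(\pi)\le b$, whose Lagrangian is the KL-regularized objective of [10]. With many types, the average over types has the same budget, but a subpopulation $\rho$ receives $\mathrm{KL}(\rho,\mu)$ further nats. This allowance does not depend on $\alpha$, so it is invisible at leading order as $\alpha\downarrow0$. At a fixed level it can dominate.

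In the example of Section 1, take $\mu$ uniform and $\pi_\theta(y|x)=(1+\lambda\theta_xy)/2$ with $\lambda=\min\{1,\sqrt{d/2T}\}$. This family is $(\mu,0)$-feasible because $\|\mathbb E_\rho\theta\|^2\le2\,\mathrm{KL}(\rho,\mu)$. The agent therefore gains at least $c\min\{T,\sqrt{dT}\}$, compared with $O(\sqrt{T\log(1/\alpha)})$ when its reward is known.

## 4 Reduction to a Single-Round Program

Playing a feasible family in every round is generally detectable, because the responses are correlated through $\theta$. Algorithm 1 removes this correlation by tracking what the transcript has revealed.

> **Algorithm 1: Re-solving at the posterior.**
> Set $\varepsilon=1/(36\ell)$ and $\nu_1=\mu$. For $t=1,\dots,T$:
> 1. Find a family $(\pi^t_\vartheta)_{\vartheta\in\Theta}$ attaining $M_T(\nu_t,0)$, breaking ties independently of the true type $\theta$.
> 2. Play $(1-\varepsilon)\pi_{\rm ref}+\varepsilon\pi^t_\theta$.
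> 3. Let $\nu_{t+1}$ be the posterior of the type given $z_1,\dots,z_t$.

**Lemma 4.1.** Algorithm 1 is undetectable for $\mu$, and every prefix of its transcript is $\varepsilon$-revealing.

It remains to show that the program keeps its value as the posterior moves. For $\beta>0$, define the best KL-regularized RL value in the class,
$$R_\beta=T\max_\theta\ \max_{\pi\text{ admissible}}\{J_\theta(\pi)-\beta\,\mathrm{KL}(\pi)\}.$$

**Theorem 4.2 (Stability).** Let $\theta\sim\mu$, let $W$ be finite-valued and $\varepsilon$-revealing with $\varepsilon=1/(36\ell)$, and let $\nu_W$ be the posterior given $W$. For all $b\ge0$ and $\beta>0$,
$$M_T(\mu,b)\le C\ell\,\big(\mathbb E\,M_T(\nu_W,0)+R_\beta+\beta b\big).$$

Algorithm 1 earns $\frac\varepsilon T\sum_t\mathbb E\,M_T(\nu_t,0)$. Combining this with Lemma 4.1 and Theorem 4.2 gives
$$M_T(\mu,b)\le C\ell^2\,U_T(\mu)+C\ell\,(R_\beta+\beta b).\tag{2}$$

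The total information $I(\theta;W)$ can be very large, so the proof cannot treat $\nu_W$ as close to $\mu$. Instead, for bounded $L$, we compare the program with a weighted sum of mutual informations $I(\theta;K_k)$, one for each reward scale. The channels $K_k$ do not depend on the prior, and conditioning on $W$ removes at most an $\varepsilon$ fraction of each term. Large likelihood ratios need a second argument, based on Poisson interpolation.

## 5 Related Work

**Strategic evasion and auditing.** The game and its connection to KL regularization are due to Harris et al. [10]. Model equality testing [7] and sequential detection of strategic deviations [8] study the monitor's side. Santi, Chen and Gündüz [18] prove a square-root law for history-dependent covert control of a Markov decision process with one fixed reward. They list sequential supervisors, and supervisors ignorant of the adversary's policy, as directions for further work. We allow both, for i.i.d. prompts.

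**Undetectable use of private information.** Matching a reference law is the security requirement of steganography [6] and a feature of insider trading in Kyle's model [11], where profit is an optimal transport value [3]. In repeated games with incomplete information [2], Neyman [15] bounds the variation of the posterior by $\sqrt{2TH(\mu)}$. Our bounds are two-sided for each prior and each reward class.

**Suprema of random processes.** The closest mathematical results are offline. Van Handel [20], building on Liu [12] and the majorizing measure theorem [19], shows that a centered sub-Gaussian vector is a conditional mean of a scaled Gaussian vector. Liu and Zadik [13] prove a version of the Bernoulli theorem [4] with a prescribed index law. Theorem 3.2 is an online counterpart: each response must be fixed before later prompts arrive, and the prompts must be independent of the type.

**Borrowed techniques.** Lemma B.1 is Zadik's argument [21] with a prescribed prior; see also [22]. Lemmas B.2 and B.3 adapt the capped distortion and the multiscale decomposition of [13]. Lemma B.4 uses Talagrand's chopping maps [19] and is related to work on selector processes and planting [14, 16]. Lemma 4.1 is a standard chain-rule computation [17], and the baselines in Corollary 3.5 are a restricted form of information-relaxation penalties [5]. Our contribution is the stability theorem, its use in Algorithm 1, and the resulting characterizations.

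## 6 Conclusions

KL regularization still describes the cost of detection when the agent adapts and its objective is private, provided it is imposed on every mixture of objectives. Two questions remain open. The optimal loss lies between $\ell/\log\ell$ and $\ell^2$, and we have not determined it. Our results are also information-theoretic: Algorithm 1 maintains a posterior over the whole class, and the monitor's test comes from a minimax argument. We do not know what computationally bounded players can achieve.

## A Appendix for Section 3: The Sequential Detection Game with a Private Reward

**Notation.** For a function $g$ of $z$, write $\langle g\rangle=T\,\mathbb E_Pg$ and $\bar g(x)=\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}g(x,y)$. For a family $(g_\theta)$, write $g_\rho=\sum_\theta\rho(\theta)g_\theta$ and $g_O=\mathbb E[g_\theta\mid O]$. We often drop the subscript $\theta$ inside expectations.

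Let $h(a)=(1+a)\log(1+a)-a$, with convex conjugate $h^*(g)=e^g-1-g$. We identify the policy $\pi=(1+a)\pi_{\rm ref}$ with $a$. It is admissible when $\bar a=0$ and $-1\le a\le L-1$. Moreover,
$$TJ_\theta(\pi)=\langle ar_\theta\rangle,\qquad T\,\mathrm{KL}(\pi)=\langle h(a)\rangle.$$

We use the following elementary bounds:

- $h(a)\le a^2$ for $a\ge-1$, and $h(a)\le\ell a$ for $0\le a\le L$.
- On $[-1,1]$, both $h(a)$ and $h^*(a)$ lie between $a^2/3$ and $a^2$.

We also use the Donsker–Varadhan (DV) formula $\log\mathbb E_\mu e^g=\sup_\rho\{\mathbb E_\rho g-\mathrm{KL}(\rho,\mu)\}$.

The joint laws $Q$ of $(\theta,z_1,\dots,z_T)$ generated by priors and strategies form a polytope $\mathcal Q$, defined by
$$Q(\theta,z_{<t},x_t)=Q(\theta,z_{<t})\mathcal D(x_t),\qquad Q(\theta,z_{\le t})\le L\,Q(\theta,z_{<t})P(z_t).$$

**Lemma A.1.** Consider any joint law in which $\theta\sim\mu$ and the transcript law is at most $e^bP^T$. Write the average over $t$ of the law of $z_t$ given $\theta$ as $(1+a_\theta)P$. Then $\langle h(a_\rho)\rangle\le\mathrm{KL}(\rho,\mu)+b$ for every $\rho\ll\mu$.

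*Proof.* Let $Q_\rho$ be the transcript law when the type is drawn from $\rho$. Convexity, superadditivity of KL relative to a product measure, and data processing give
$$\langle h(a_\rho)\rangle\le\mathrm{KL}(Q_\rho,P^T)\le\mathrm{KL}(Q_\rho,Q_\mu)+b\le\mathrm{KL}(\rho,\mu)+b.\qquad\square$$

**Proof of Theorem 3.2.** Part 1 is Lemma A.1. For part 2, note that $R_\beta\le\max_\theta\beta\langle h^*(r_\theta/\beta)\rangle\to0$ as $\beta\to\infty$. Hence (2) gives
$$U_T(\mu)\ge c\ell^{-2}M_T(\mu,0)\tag{3}$$
for every centered reward family $r$.

The average policies of undetectable strategies form a polytope in the space of centered families. Its support function at $r$, under the pairing $\mathbb E\langle ar\rangle$, is $U_T(\mu)$. If $a$ is feasible, (3) shows that no hyperplane separates $c\ell^{-2}a$ from this polytope. $\square$

**Proof of Theorem 3.1.** *Upper bound.* The payoff is bilinear in $Q\in\mathcal Q$ and the randomized test, and both range over polytopes. By the minimax theorem, we may choose the test after $Q$.

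Reject when the likelihood ratio of the transcript under $Q$, relative to the reference, first reaches $1/\alpha$. Ville's inequality shows that this test is $\alpha$-correct. Modify the strategy to play $\pi_{\rm ref}$ after rejection. Its expected total reward equals the original payoff, and its transcript law is at most $(L/\alpha)P^T$. Lemma A.1 yields
$$V_T(\alpha)\le M_T(\log(L/\alpha))\le M_T(b).\tag{4}$$

*Lower bound.* Write $V=V_T(\alpha)$, $U=\max_\mu U_T(\mu)$ and $b_0=\log(1/\alpha)$. Any $\alpha$-correct test stops a prior and strategy attaining $U$ with probability at most $\alpha$. Given the history at rejection, the remaining play is undetectable for the posterior, so it is worth at most $U$. Thus $V\ge(1-\alpha)U\ge U/2$.

Next take a stationary admissible policy with $T\,\mathrm{KL}(\pi)\le b_0/4$, and let $w$ be its probability of rejection by time $T$. Data processing gives $wb_0-H(w)\le b_0/4$, where $H$ is binary entropy. For $w\ge0.9$ we have $H(w)\le0.33\le b_0/2$, so necessarily $w<0.9$. Wald's identity then gives $TJ_\theta(\pi)\le10V$ for every $\theta$.

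Mixing a general admissible policy with $\pi_{\rm ref}$, we obtain
$$TJ_\theta(\pi)\le10V\max\{1,\,4T\,\mathrm{KL}(\pi)/b_0\}.$$
Hence $R_\beta\le10V$ whenever $\beta>40V/b_0$. Substitute into (2), let $\beta\downarrow40V/b_0$, and use $b/b_0\le C\ell$. This gives $M_T(b)\le C\ell^2V$. $\square$

**Proof of Corollary 3.4.** Applying (1) to point masses and using Pinsker's inequality shows that $M_T(b)=O(\sqrt T)$ for a fixed instance. So $n(\gamma)$ is finite.

For the lower bound, let $T=n(C\ell^2\gamma)-1$. If $T\ge1$ and $C$ is large enough, Theorem 3.1 gives $V_T(\alpha)\ge2\gamma T$. Quitting at time $T$ costs at most $\gamma T$ in margins.

For the upper bound, let $n=n(\gamma/2)$ and divide time into blocks of length $2^jn$ for $j\ge0$. On block $j$, run the optimal finite-horizon test at level $\alpha/2^{j+1}$. Quitting inside a block yields the same centered reward as switching to $\pi_{\rm ref}$. By (4), the expected centered reward in block $j$, conditional on entering it, is at most
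$$M_{2^jn}(2^jb)\le2^jM_n(b)\le\gamma2^{j-1}n.$$
The first inequality follows by dividing the constraint (1) by $2^j$. For $j\ge1$, the right side is the margin already paid in block $j-1$. Only the term $j=0$ remains. $\square$

**Proof of Corollary 3.5.** By linear programming duality, $B_T$ is the largest expected reward over joint laws with two properties: the transcript has law $P^T$, and the time-averaged law of $x_t$ given $\theta$ is $\mathcal D$. Undetectable strategies have both properties, with or without advance sight of the prompts. Lemma A.1 gives $B_T\le M_T(0)$, and (3) completes the proof. $\square$

### A.1 Necessity of the dependence on $L$

**Proof of Theorem 3.3.** Choose a prime $q\in[T^3,2T^3]$, and set $k=3T$ and $L=q^k$. Prompts are uniform on $\mathbb F_q^k\setminus\{0\}$, and reference responses are uniform on $\mathbb F_q^k$. The type is a uniform symmetric $k\times k$ matrix, and $r_\theta=\mathbf 1\{y=\theta x\}-q^{-k}$.

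Let $\omega(z,z')=x\cdot y'-x'\cdot y$. Any two rounds with positive reward satisfy $\omega=0$. Under $P^T$, some pair of distinct rounds satisfies $\omega=0$ with probability at most $T^2/q\le1/T$. Hence $U_T(\mu)\le2$. Rejecting at the first such pair shows that $V_T(1/2)\le2$.

Let $a_\theta=q^k\mathbf 1\{y=\theta x\}-1$. We show that
$$\langle a_\rho g\rangle\le3\,\mathrm{KL}(\rho,\mu)+6\langle h^*(g)\rangle\qquad\text{for all }\rho,g.\tag{5}$$
By conjugacy, $a/6$ is then $(\mu,0)$-feasible, and its value is $T(1-q^{-k})/6\ge T/7$. Split $g=g_1+g_2+g_3$ according to whether $g<-1$, $|g|\le1$ or $g>1$.

*Negative values.* Since $a_\rho\ge-1$, we have $a_\rho g_1\le|g_1|\le3h^*(g_1)$.

*Bounded values.* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. The variable $Y=\langle a_\theta g_2\rangle$ has mean zero, and $|Y|\le2T$. Fourier expansion of $g_2$ in $y$ writes $Y$ as a combination of the characters $\theta\mapsto\chi(\xi^\top\theta x)$ with $x,\xi\ne0$.

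Such a character determines the polynomial $(\xi\cdot w)(x\cdot w)$ in $w$. By unique factorization, it arises from at most $2q$ pairs $(x,\xi)$. Parseval and Cauchy–Schwarz give $\mathbb EY^2\le\frac{2qT}{q^k-1}\langle g_2^2\rangle$. Therefore
$$\log\mathbb Ee^Y\le e^{2T}\,\mathbb EY^2\le\langle g_2^2\rangle/3.$$
By DV, $\langle a_\rho g_2\rangle\le\mathrm{KL}(\rho,\mu)+\langle h^*(g_2)\rangle$.

*Large values.* Let $\psi=e^{g_3/2}-1$, extended by zero to $\mathbb F_q^{2k}$. Draw a uniform linearly independent tuple $x_1,\dots,x_T$, independently of $\theta$. Put $z_t=(x_t,\theta x_t)$ and $m_s=\mathbb E\prod_{t\le s}\psi(z_t)$.

Let $S$ be the span of $z_1,\dots,z_{s-1}$, and let $S^\perp$ be its $\omega$-orthogonal complement. Given these points, $z_s$ is uniform on the part of $S^\perp$ whose prompt lies outside the span of the earlier prompts. To see this, write the bilinear form $\theta$ in a basis beginning with $x_1,\dots,x_s$. This part contains at least half of $S^\perp$. So $z_s$ has conditional density at most $2q^T$ relative to the uniform law, and
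$$\mathbb E[\psi(z_s)\mid z_{<s}]\le2\sum_{w\in S}\hat\psi(w),\qquad\hat\psi(w)=q^{-2k}\sum_z\psi(z)\chi(\omega(w,z)).$$

For each nonzero combination $w=\sum_{i<s}c_iz_i$, choose $i$ with $c_i\ne0$ and condition on the other $s-2$ points. Exchangeability, the density bound, Cauchy–Schwarz and Parseval bound the conditional mean of $\psi(z_i)|\hat\psi(w)|$ by $2q^{T-k}\mathbb E_P\psi^2$. Thus, with $m_0=1$ and $m_{-1}=0$,
$$m_s\le Am_{s-1}+Bm_{s-2},\qquad A=2\,\mathbb E_P\psi,\quad B=4q^{-T}\mathbb E_P\psi^2.$$
It follows that $m_s\le\sum_{i+2j=s}\binom{i+j}jA^iB^j$. By Jensen's inequality conditional on $\theta$,
$$\mathbb Ee^{\langle(1+a_\theta)g_3\rangle/2}\le\sum_s\binom Tsm_s\le e^{TA+T^2B}\le e^{\langle2\psi+\psi^2\rangle}\le e^{3\langle h^*(g_3)\rangle}.$$
DV gives $\langle a_\rho g_3\rangle\le2\,\mathrm{KL}(\rho,\mu)+6\langle h^*(g_3)\rangle$. Adding the three bounds proves (5). $\square$

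## B Appendix for Section 4: Reduction to a Single-Round Program

**Proof of Lemma 4.1.** Taking $\rho=\nu_t$ in the constraint gives $\pi^t_{\nu_t}=\pi_{\rm ref}$. So $z_t$ has law $P$ given the past.

For an observation $O$, apply the constraint to the law of $\theta$ given $(O,z_{<t})$. By convexity of KL,
$$I(O;z_t\mid z_{<t})\le\frac\varepsilon T\,I(O;\theta\mid z_{<t})\le\frac\varepsilon T\,I(O;\theta).$$
Sum over $t$. $\square$

Below, types of probability zero are omitted. We use Kantorovich duality in the following form. For an integrable random vector $(\xi_\vartheta)$ and $\theta\sim\nu$,
$$\max_{\text{couplings}}\mathbb E\,\xi_\theta=\inf_{c\in\mathbb R^\Theta}\Big\{\mathbb E\max_\vartheta(\xi_\vartheta-c_\vartheta)+\mathbb E\,c_\theta\Big\}.\tag{6}$$
As the coupling varies, the conditional means given $\theta$ of an integrable vector form a compact convex set. This set is a continuous linear image of the weak-* compact set of conditional laws of $\theta$.

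### B.1 Bounded likelihood ratios

Give functions of $z$ the inner product $\langle uv\rangle$, and let $G$ be a standard Gaussian vector in this space. For $\theta\sim\nu$ and a family $u$, let $\mathcal G(u)$ be the maximum of $\mathbb E\langle u_\theta G\rangle$ over couplings.

For $G$ independent of $\theta$, let $i_u(\sigma)=I(\theta;\sigma u_\theta+G)$. Let $\mathrm{mmse}(\sigma)$ be the least mean-square error in estimating $u_\theta$ from this observation. The I-MMSE identity [9] states that $i_u'(\sigma)=\sigma\,\mathrm{mmse}(\sigma)$. Since mmse is nonincreasing, a posterior sample $\theta'$ given the observation satisfies
$$I(\theta;\theta')\le i_u(\sigma),\qquad\sigma^2\,\mathbb E\|u_\theta-u_{\theta'}\|^2=2\sigma^2\,\mathrm{mmse}(\sigma)\le4i_u(\sigma).\tag{7}$$
The same holds in any Euclidean space.

**Lemma B.1** (after [21])**.** $\int_0^\infty i_u(1/t)\,dt\le2\mathcal G(u)$.

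*Proof.* Fix $c\in\mathbb R^\Theta$, take $G$ independent of $\theta$, and set
$$F(\sigma)=\mathbb E\max_\vartheta\Big\{\langle u_\vartheta G\rangle-c_\vartheta-\frac\sigma2\|u_\vartheta-u_\theta\|^2\Big\}.$$
This function is convex, and $F(\sigma)\ge-\mathbb Ec_\theta$. The maximizer $\hat\theta$ can be chosen as a function of $\sigma u_\theta+G$. Hence, for almost every $\sigma$,
$$-2F'(\sigma)=\mathbb E\|u_{\hat\theta}-u_\theta\|^2\ge\mathrm{mmse}(\sigma).$$
Integrating and using (6) gives $\int_0^\infty\mathrm{mmse}\le2\mathcal G(u)$. By I-MMSE and Fubini, this integral equals $\int_0^\infty i_u(\sigma)\sigma^{-2}d\sigma$. $\square$

Fix $\beta>0$, and put $\beta_k=2^{-k}\beta$ and $\varphi(v)=\min\{v^2,1\}$. Note that $\sqrt\varphi$ is subadditive and that $(1-e^{-1})\varphi(v)\le1-e^{-v^2}\le\varphi(v)$. Since the Gaussian kernel is positive definite, there are Euclidean vectors $\Phi_k(\theta)$ with
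$$\|\Phi_k(\theta)-\Phi_k(\theta')\|^2=\big\langle1-e^{-(r_\theta-r_{\theta'})^2/\beta_k^2}\big\rangle.$$
Let $K_k$ be $\Phi_k(\theta)$ plus independent standard Gaussian noise, and define
$$\Psi(\nu)=\sum_{k\ge1}\beta_k\,I_\nu(\theta;K_k).$$
The channels $K_k$ do not depend on $\nu$.

**Lemma B.2.** $\Psi(\nu)\le56\,M_T(\nu,0)$ for every $\nu$.

*Proof.* Maximize $\mathbb E\langle Ar\rangle$ over families with $|A|\le1$ such that $A_\theta=\mathbb E[G\mid\theta]$ for some coupling. The support function of the intersection of these two convex sets is the infimal convolution of their support functions. So the maximum is
$$\Gamma=\inf_u\{\mathcal G(u)+\mathbb E\langle|r-u|\rangle\}.$$

Take a maximizer. When $\theta$ is redrawn from $\rho$, the law of $G$ has mean $A_\rho$, and its divergence from the standard Gaussian is at most $\mathrm{KL}(\rho,\nu)$. DV with linear functions gives $\langle A_\rho^2\rangle\le2\,\mathrm{KL}(\rho,\nu)$. The family $a=(A-\bar A)/2$ is admissible and satisfies $\langle h(a_\rho)\rangle\le\langle A_\rho^2\rangle/4$, so it is $(\nu,0)$-feasible. Since $r$ is centered, $M_T(\nu,0)\ge\Gamma/2$.

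Now fix $u$, and take $\theta'$ as in (7) with $\sigma=1/\beta_k$. Then
$$\begin{aligned}I(\theta;K_k)&\le I(\theta;\theta')+\tfrac12\mathbb E\|\Phi_k(\theta)-\Phi_k(\theta')\|^2\\&\le7\,i_u(1/\beta_k)+3\,\mathbb E\langle\varphi((r-u)/\beta_k)\rangle.\end{aligned}$$
The second line splits $r_\theta-r_{\theta'}$ into three terms through $u_\theta$ and $u_{\theta'}$. Monotonicity and Lemma B.1 give $\sum_k\beta_ki_u(1/\beta_k)\le4\mathcal G(u)$. Also $\sum_k\beta_k\varphi(v/\beta_k)\le4|v|$. Hence $\Psi(\nu)\le28\,\Gamma$. $\square$

**Lemma B.3.** Let $\theta\sim\mu$ and $B=\Psi(\mu)+R_\beta$. There is a decomposition $r_\theta=s_\theta+f_\theta$ with the following properties.

1. $|s|\le\beta$ and $\mathbb E\langle|f|\rangle\le CB$.
2. If a family $a\ge-1$ satisfies $\mathbb E\langle h(a_O)\rangle\le I(\theta;O)+b$ for every observation $O$, then $|\mathbb E\langle as\rangle|\le CB+\beta b$.

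Every $(\mu,b)$-feasible family satisfies the hypothesis of part 2.

*Proof.* Let $\theta_k$ be a posterior sample given $K_k$, with these samples conditionally independent given $\theta$. Write $r=r_\theta$, $r_0=0$ and $r_k=r_{\theta_k}$. Define, pointwise in $z$,
$$e_0=\min\{r^2/\beta,|r|\},\qquad e_k=\beta_k\,\varphi\big((r-r_k)/\beta_k\big)\quad(k\ge1),\qquad\mathcal E=\sum_{k\ge0}e_k.$$

By (7), $\mathbb E\langle e_k\rangle\le7\beta_kI(\theta;K_k)$ for $k\ge1$. To bound $e_0$, let $A$ be $r/\beta$ clipped to $[-1,1]$. The policy $(A-\bar A)/2$ has total reward $\langle e_0\rangle/2$ and KL penalty at most $\langle e_0\rangle/4$. So $\langle e_0\rangle\le4R_\beta$, and $\mathbb E\langle\mathcal E\rangle\le7B$.

Since $\varphi(2v)\le4\varphi(v)$ and $e_0\ge\beta\varphi(r/\beta)$, we also have
$$\beta_k\,\varphi\big((r_k-r_{k-1})/\beta_k\big)\le2e_k+4e_{k-1}.\tag{8}$$

At each $z$, let $k^*\le\infty$ be the first $k\ge1$ with $|r_k-r_{k-1}|>\beta_k$. Put
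$$g_k=(r_k-r_{k-1})\mathbf 1\{k<k^*\},\qquad\tilde s=\sum_{k\ge1}g_k,\qquad\tilde f=r-\tilde s.$$
Then $|g_k|\le\beta_k$, and $|\tilde s-r_k|\le\beta_k$ for $0\le k<k^*$. By (8), $\sum_kg_k^2/\beta_k\le6\mathcal E$.

We claim that $|\tilde f|\le16\mathcal E$. If $|\tilde f|\ge2\beta$, then $e_0=|r|\ge|\tilde f|/2$. If $0<|\tilde f|<2\beta$, choose $k\ge1$ with $2\beta_k\le|\tilde f|<4\beta_k$. When $k<k^*$, we have $|r-r_k|\ge\beta_k$, so $e_k=\beta_k$. When $k\ge k^*$, inequality (8) at $k^*$ gives $4\mathcal E\ge\beta_{k^*}\ge\beta_k$. This proves the claim. Part 1 follows with $s_\theta=\mathbb E[\tilde s\mid\theta]$ and $f_\theta=\mathbb E[\tilde f\mid\theta]$.

For part 2, note that $g_k$ is a function of the observation $O=(\theta_1,\dots,\theta_k)$, and $I(\theta;O)\le\sum_{i\le k}I(\theta;K_i)$. Conjugacy of $h$ and $h^*$ gives
$$|\mathbb E\langle ag_k\rangle|=|\mathbb E\langle a_Og_k\rangle|\le\beta_k\Big(b+\sum_{i\le k}I(\theta;K_i)\Big)+\mathbb E\langle g_k^2\rangle/\beta_k.$$
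The sum over $k$ is at most $\beta b+2\Psi(\mu)+6\,\mathbb E\langle\mathcal E\rangle$. $\square$

### B.2 Large likelihood ratios

Fix a family $a$ attaining $M_T(\mu,b)$, and let $p=1+a$. With $f$ from Lemma B.3, it remains to control $\mathbb E\langle pf_+\rangle$. We may assume that $f$ takes a positive value.

Let $d_j=2^{-j}\max f$ for $j=1,\dots,m$, where $m$ is large enough that $d_m$ is below every positive value of $f$. Set $d_{m+1}=0$, and define
$$q^j=p\,\mathbf 1\{f>d_j\}.$$

A *Poisson vector of rate $v$* has independent coordinates $N(z)$ with means $TP(z)v(z)$. Write $N(g)=\sum_zN(z)g(z)$. For $1\le j\le m$ and $\sigma\in[0,1]$, let the observation $O_{j,\sigma}$ consist of Poisson vectors $N^0,\dots,N^m$, independent given $\theta$. Their rates are

- $1+\varepsilon q^i_\theta$ for $N^i$ with $1\le i<j$;
- $2-\sigma+\sigma\varepsilon q^j_\theta$ for $N^j$;
- $2$ for the others.

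These channels are fixed once and do not change with the posterior.

**Lemma B.4.** For every $\nu\ll\mu$ there is a $(\nu,0)$-feasible family $a'$ such that, with all expectations taken under $\nu$,
$$5\,\mathbb E\langle a'f\rangle\ge\frac\varepsilon2\,\mathbb E\langle pf_+\rangle-6\,\mathbb E\langle|f|\rangle-\varepsilon\Lambda(\nu),$$
where
$$\Lambda(\nu)=\sum_{j=1}^md_j\int_0^1\mathbb E\big\langle(q^j_{O_{j,\sigma}}-3)_+\big\rangle\,d\sigma.$$

*Proof.* **Step 1: a feasible family.** Couple $\theta$ with a Poisson vector $N$ of rate 2, and let $v_\theta(z)=\mathbb E[N(z)\mid\theta]/(TP(z))$. Among couplings with $v\le3+p$, choose one that maximizes $\mathbb E\langle vf\rangle$. Since $0\le\bar v\le4$ and $L\ge2$, the family $a'=(v-\bar v)/5$ is admissible.

Put $w=v/2-1$. Data processing and DV with linear functions of $N$ give $2\langle h(w_\rho)\rangle\le\mathrm{KL}(\rho,\nu)$. Since $|\bar w_\rho|\le1$, we have $h(-\bar w_\rho)\le3h(\bar w_\rho)$. Convexity then gives
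$$\langle h(a'_\rho)\rangle\le\tfrac25\langle h(w_\rho)+h(-\bar w_\rho)\rangle\le\tfrac85\langle h(w_\rho)\rangle\le\mathrm{KL}(\rho,\nu).$$
So $a'$ is feasible, and $5\,\mathbb E\langle a'f\rangle\ge\mathbb E\langle vf\rangle-4\,\mathbb E\langle|f|\rangle$.

**Step 2: duality.** The independent coupling satisfies $v\le3+p$ strictly. Lagrange duality and (6) therefore give
$$\mathbb E\langle vf\rangle=\inf_{\lambda\ge0,\ c}\Big\{\mathbb E\max_\vartheta\big(N(u_\vartheta)-c_\vartheta\big)+\mathbb Ec_\theta+\mathbb E\langle(3+p)\lambda\rangle\Big\},\qquad u=f-\lambda.\tag{9}$$
Fix $\lambda$ and $c$. Cut $u$ into layers
$$g^j=(\min\{u,d_j\}-d_{j+1})_+\quad(1\le j\le m),\qquad g^0=\min\{u,0\}+(u-d_1)_+.$$
The layers sum to $u$, and each is a nondecreasing function of $u$. They satisfy
$$0\le g^j\le d_j\quad(j\ge1),\qquad g^0\ge-|f|-\lambda,\qquad\sum_{j\ge1}q^jg^j\ge p\,(f_+/2-\lambda).\tag{10}$$
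The last bound is trivial when $f\le0$. When $f>0$, the first $j$ with $d_j<f$ has $d_j\ge f/2$, and the sum equals $p\,(\min\{u,d_j\})_+$.

**Step 3: independent layers.** Let $F=\max_\vartheta\{\sum_{j=0}^mN^j(g^j_\vartheta)-c_\vartheta\}$. If the $N^j$ are independent and all have rate 2, we claim that
$$\mathbb E\max_\vartheta\big(N(u_\vartheta)-c_\vartheta\big)\ge\mathbb EF.$$

Interpolate by using both kinds of points in the maximum, with rate $2(1-\sigma)$ for $N$ and $2\sigma$ for each $N^j$. The derivative of an expectation with respect to a Poisson mean is the expected effect of adding one point. Given current scores $\xi\in\mathbb R^\Theta$, let $\Delta(g)=\max(\xi+g)-\max\xi$. It suffices to show that $\Delta(u(z))\ge\sum_j\Delta(g^j(z))$ for each $z$.

Let $g,g'$ be nondecreasing functions of $u(z)$, and let $\vartheta,\vartheta'$ maximize $\xi+g$ and $\xi+g'$ respectively. By symmetry, assume $u_\vartheta(z)\ge u_{\vartheta'}(z)$. Then
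$$\max(\xi+g+g')+\max\xi\ge\xi_\vartheta+g_\vartheta+g'_\vartheta+\xi_{\vartheta'}\ge\max(\xi+g)+\max(\xi+g').$$
Thus $\Delta(g+g')\ge\Delta(g)+\Delta(g')$. Induction on the layers proves the claim.

**Step 4: planting from coarse to fine.** Move the law of $(N^0,\dots,N^m)$ along $O_{j,\sigma}$, for $j=1,\dots,m$ in turn. Adding a point $z$ to $N^j$ raises $F$ by an amount $\Delta_j(z)\in[0,d_j]$. This amount depends on $\theta$ only through the counts. Hence
$$\frac d{d\sigma}\mathbb EF=\mathbb E\big\langle(\varepsilon q^j_{O_{j,\sigma}}-1)\Delta_j\big\rangle\le\varepsilon d_j\,\mathbb E\big\langle(q^j_{O_{j,\sigma}}-3)_+\big\rangle.$$
The total increase in $\mathbb EF$ is therefore at most $\varepsilon\Lambda(\nu)$.

At the end of the path, take $\vartheta=\theta$ in the maximum. By (10),
$$\mathbb EF+\mathbb Ec_\theta\ge-2\,\mathbb E\langle|f|+\lambda\rangle+\varepsilon\,\mathbb E\langle p(f_+/2-\lambda)\rangle.$$
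In (9), the resulting coefficient of $\lambda$ is $1+(1-\varepsilon)p\ge0$. Thus
$$\mathbb E\langle vf\rangle\ge\tfrac\varepsilon2\,\mathbb E\langle pf_+\rangle-2\,\mathbb E\langle|f|\rangle-\varepsilon\Lambda(\nu).$$
Combine this with Step 1. $\square$

**Lemma B.5.** Let $\theta\sim\mu$, let $W$ be $\varepsilon$-revealing, and let $O$ be an observation. If $0\le q\le p$ and $n=\mathbb E\langle q\rangle$, then
$$\mathbb E\langle(q_{O,W}-3)_+\rangle\le\tfrac32\big(\varepsilon\ell n+I(\theta;O)+\min\{n,b\}\big).$$

*Proof.* Let $K$ be a further observation, a Poisson vector of rate $1+q_\theta$. Comparing with rate 1 gives $I(\theta;K)\le\mathbb E\langle h(q)\rangle\le\ell n$. Hence
$$I(K;O,W)\le I(K;W)+I(\theta;O\mid W)\le\varepsilon\ell n+I(\theta;O).$$

For a fixed set $A$, feasibility and DV give $\log\mathbb Ee^{\langle a_\theta\mathbf 1_A\rangle}\le b+(e-2)\langle\mathbf 1_A\rangle$. Since $1+q\le2+a$,
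$$\log\mathbb E\,2^{K(\mathbf 1_A)}=\log\mathbb Ee^{\langle(1+q_\theta)\mathbf 1_A\rangle}\le b+e\langle\mathbf 1_A\rangle.$$
Apply DV to the law of $K$ given $(O,W)$, with $A=\{q_{O,W}>3\}$. Since $e<4\log2$,
$$I(K;O,W)+b\ge\mathbb E\big\langle\big((1+q_{O,W})\log2-e\big)\mathbf 1_A\big\rangle\ge\log2\cdot\mathbb E\langle(q_{O,W}-3)_+\rangle.$$
The last expectation is also at most $n$. The two bounds together give the lemma. $\square$

### B.3 Proof of Theorem 4.2

Write $\widehat M=\mathbb E\,M_T(\nu_W,0)$ and $X=\mathbb E\langle pf_+\rangle$.

**The bounded part.** For every $k$,
$$I(\theta;K_k\mid W)=I(\theta;K_k)-I(W;K_k)\ge\tfrac12I(\theta;K_k).$$
Lemma B.2 therefore gives $\Psi(\mu)\le2\,\mathbb E\Psi(\nu_W)\le112\,\widehat M$. So $B\le C(\widehat M+R_\beta)$. Since $af\le pf_++|f|$, Lemma B.3 yields
$$M_T(\mu,b)=\mathbb E\langle ar\rangle\le CB+\beta b+X.\tag{11}$$

**The interpolation error.** Let $n_j=\mathbb E\langle q^j\rangle$. Summing geometric series gives
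$$\sum_jd_jn_j\le2X,\qquad\sum_jd_j\sum_{i\le j}n_i\le4X.$$
Compare $O_{j,\sigma}$ with the same Poisson vectors at $\varepsilon=0$. Using $\kappa h(v/\kappa)\le h(v)$ for $\kappa\ge1$, we get
$$I(\theta;O_{j,\sigma})\le\sum_{i\le j}\mathbb E\langle h(\varepsilon q^i)\rangle\le\varepsilon\ell\sum_{i\le j}n_i.$$
Since $\varepsilon\ell=1/36$, Lemma B.5 gives
$$\mathbb E\Lambda(\nu_W)\le\tfrac14X+\tfrac32S,\qquad S=\sum_jd_j\min\{n_j,b\}.$$

**The remainder.** Let $a^W$ be the family given by Lemma B.4 for $\nu_W$. For every observation $O$, feasibility and Jensen's inequality give
$$\mathbb E\big\langle h\big(\mathbb E[a^W_\theta\mid O]\big)\big\rangle\le I(\theta;O\mid W)\le I(\theta;O).$$
So Lemma B.3 applies to the family $\mathbb E[a^W_\theta\mid\theta]$ with $b=0$, and $|\mathbb E\langle a^Ws\rangle|\le CB$. Averaging Lemma B.4 over $W$, we obtain
$$5\widehat M\ge5\,\mathbb E\langle a^Wr\rangle\ge\tfrac\varepsilon4X-\tfrac{3\varepsilon}2S-CB.$$
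That is,
$$X\le C\ell\,(\widehat M+R_\beta)+6S.\tag{12}$$

**The term $S$.** Let $q=p\,\mathbf 1\{f>8\ell\beta\}$. Splitting the sum at $d_j=8\ell\beta$ gives
$$S\le16\ell\beta b+2\,\mathbb E\langle qf\rangle.$$
For each type, the policy $(q-\bar q)/2$ is admissible and has total reward $\langle qr\rangle/2$. Since $0\le\bar q\le1\le\ell$, its total KL is at most $\frac12\langle h(q)+h(-\bar q)\rangle\le\ell\langle q\rangle$. On the support of $q$ we have $r\ge f-\beta\ge f/2$. Therefore
$$\tfrac14\langle qf\rangle\le R_\beta+\beta\ell\langle q\rangle\le R_\beta+\tfrac18\langle qf\rangle.$$
It follows that $S\le16\ell\beta b+16R_\beta$. Substituting this into (12), and then into (11), proves the theorem. $\square$
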